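# One Label Suffices in Online Classification with Paid Stochastic Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many true labels are needed in online classification with $K$ paid stochastic experts, whose accuracies are unknown $L$-Lipschitz functions of their payments. Van der Hoeven, Pike-Burke, Qiu and Cesa-Bianchi (2023) obtain regret $\mathcal O(K^2(\ln T)\sqrt T)$ by observing all $T$ labels. We show that a learner who observes a *single* label can have regret bounded in $T$ against the same benchmark. When payments and mistakes are on the same scale, we prove lower bounds that match our upper bounds up to logarithmic factors. Let $D=1+L\sqrt K$. For long horizons, the minimax value of the largest regret incurred is of order $T$ with no labels, $D(D+K)$ with anything from one to about $D$ labels, and $DK$ beyond that. In particular, for $L\le\sqrt K$ one label is as good as all of them. We also find the exact limit of this phenomenon. If the error term of the benchmark is multiplied by $\kappa$, one label gives sublinear regret for all $K$ if and only if $\kappa\ge\sqrt e/2$.

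## 1 Introduction

We study the amount of supervision needed in the model of van der Hoeven et al. (2023). In round $t$ a learner offers payments $c_t\in[0,1]^K$ to $K$ experts, collects their votes on a binary label $y_t$, and predicts $\hat y_t$. Expert $j$ votes correctly with probability $p_j(c_{t,j})$, where the *productivity function* $p_j$ is unknown and $L$-Lipschitz. Writing $|c|=\sum_jc_j$, the benchmark and the regret are

$$\mathrm{OPT}=\min_{c\in[0,1]^K}\big\{\Phi(c)+\lambda|c|\big\},\qquad \Phi(c)=e^{-2\sum_j(p_j(c_j)-1/2)^2},$$

$$R_t=\sum_{s=1}^t\mathbb E\big[\mathbb 1[\hat y_s\ne y_s]+\lambda|c_s|\big]-t\,\mathrm{OPT}.$$

Their algorithm sees every label and has $R_T=\mathcal O(K^2(\ln T)\sqrt T)$. They conjecture that the rate $\sqrt T$ is optimal, and they ask whether the factor $K^2$ and the running time can be improved.

Annotators are usually paid because true labels are hard to obtain. We therefore let the learner request at most $m$ labels in total. Since $\Phi$ overestimates the Bayes error, $R_t$ can decrease once learning is over, which would hide the cost of learning. We measure that cost by

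$$V_T(m)=\inf_{\text{learners using }\le m\text{ labels}}\ \sup_{p_1,\dots,p_K,\ y_1,\dots,y_T}\ \max_{t\le T}R_t .$$

A small label budget creates three difficulties. First, the votes alone never reveal whether the experts are all right or all wrong, and one noisy comparison with the truth settles this only at the price of nearly doubling the error. Second, the accuracies need not be identifiable even up to this symmetry. Third, a well-paid expert can be recognized only through agreement with other experts who are well paid in the same round, so exploration becomes a coordination problem.

We address the first two difficulties by splitting the experts into two groups of nearly equal strength and using only the correlations between the groups. A normal comparison inequality shows that the benchmark has enough slack to absorb the resulting losses. For the third, the groups take turns serving as each other's noisy label, and the fraction of correctly paid experts doubles at each turn. Together with our lower bounds, this gives the following result (implied by Theorem 4.6, Proposition 5.1 and Theorem 6.1).

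**Theorem 1.1.** *Let $K\ge2$, $0<\lambda\le1/K$ and $D=1+L\sqrt K$. There is an absolute constant $C$ such that, up to factors polylogarithmic in $KDT$,*

$$V_T(m)\asymp\begin{cases}T& m=0,\\ \min\{T,\ D(D+K)\}&1\le m\le D/C,\\ \min\{T,\ DK\}& m\ge CD\ln^{14}(KDT).\end{cases}$$

*If $L\le\sqrt K$, the last rate holds for every $m\ge1$.*

For constant $L$ the regret is thus $\tilde{\mathcal O}(K^{3/2})$ with one label, and seeing all labels improves this by at most logarithmic factors. Our upper bounds hold for every $\lambda$ with an extra factor $1+\lambda K$. They stay bounded as $T\to\infty$, so for fixed $K,L,\lambda$ the conjectured rate $\sqrt T$ is not optimal, even with one label.

Our second result (implied by Theorems 4.6 and 6.2) says how far the benchmark can be tightened. Let $R_t^\kappa$ be the regret against $\mathrm{OPT}_\kappa=\min_c\{\kappa\Phi(c)+\lambda|c|\}$, and let $\kappa_\star=\sqrt e/2=0.82436\ldots$

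**Theorem 1.2.** *If $\kappa\ge\kappa_\star$, one label suffices for $R^\kappa_T\le o(T)$, for all $K,L,\lambda$. If $0<\kappa<\kappa_\star$, then $\log_2K-\mathcal O_\kappa(1)$ labels are necessary, even for $L=0$.*

Like the regret itself, these guarantees are in expectation. The single label may mislead the learner, and our bounds include the cost of that event.

### 1.1 Related Work

The closest work is van der Hoeven et al. (2023). Following them, we randomize predictions to gain a factor $\frac12$ over a convex surrogate, an idea from van der Hoeven (2020) and van der Hoeven et al. (2021). Merlis et al. (2025) and Kim et al. (2026) prove upper and lower bounds for linear and logistic regression with paid features. These are all supervised settings. For adversarial experts, a budget of $m$ labels gives regret of order $T\sqrt{(\ln K)/m}$ (Cesa-Bianchi et al., 2005), which is linear for bounded $m$.

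Castelli and Cover (1995) showed that, for an identifiable mixture with Bayes risk $\delta$, unlimited unlabeled data and one label give risk $2\delta(1-\delta)$. We use our label in the same way. Letting two conditionally independent groups teach each other is the idea of co-training (Blum and Mitchell, 1998), where one label can also suffice (Balcan and Blum, 2010). Estimating accuracies from agreement goes back to Dawid and Skene (1979). Bonald and Combes (2017) give minimax rates, and note that the accuracies of two informative workers cannot be identified. In these works the learner's actions do not affect the accuracies. Liu and Chen (2017) learn a bonus for homogeneous strategic workers without ground truth, with regret $\tilde{\mathcal O}(T^{3/4})$ for a different objective.

Our exploration problem resembles rank-one bandits (Katariya et al., 2017), with exponentially many rows and columns. Using a weak signal to find a stronger one also appears in bandit phase retrieval (Lattimore and Hao, 2021). Our hard instances use the hidden bumps familiar from Lipschitz bandits (Kleinberg, 2004).

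## 2 Preliminaries

Let $\theta_j(c)=2p_j(c)-1$, which is $2L$-Lipschitz, and let $\theta(c)=(\theta_j(c_j))_{j\le K}$. Then $\Phi(c)=e^{-\|\theta(c)\|^2/2}$, where the norm is Euclidean. The labels $y_t\in\{-1,1\}$ form an arbitrary fixed sequence. The votes are $Z_{t,j}=y_t\xi_{t,j}$ where, given the past and $c_t$, the signs $\xi_{t,j}$ are independent with means $\theta_j(c_{t,j})$.

After predicting, the learner may request $y_t$. It receives no other feedback and in particular does not see its losses. It knows $K\ge2$, $L$, $\lambda$ and $T$.

To explain the main idea, suppose first that $\theta$ does not depend on the payments and that unlabeled rounds are free. Split the experts into two *sides* $A$ and $B$. Since $y_t^2=1$, the votes reveal $\mathbb E[Z_{t,A}Z_{t,B}^\top]=\theta_A\theta_B^\top$. If nonzero, this matrix determines

$$w=\pm\frac1{\sqrt2}\Big(\frac{\theta_A}{\|\theta_A\|},\frac{\theta_B}{\|\theta_B\|}\Big)\qquad\text{and}\qquad U=2\|\theta_A\|\|\theta_B\|\le\langle w,\theta\rangle^2,$$

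although it does not determine $\theta$. Call the split *balanced* for $\theta$ if $\big|\|\theta_A\|^2-\|\theta_B\|^2\big|\le1$. In that case $1+U^2\ge\|\theta\|^4$, so

$$\psi(U)\le\kappa_\star e^{-\|\theta\|^2/2},\qquad\text{where}\quad\psi(U)=\kappa_\star e^{-\frac12\sqrt{1+U^2}}. \tag{1}$$

It remains to choose the sign of $w$. Suppose a vote weighted by $w$ errs with probability $\delta$. We compare it with the true label once and, if it is wrong, reverse all later votes. A later prediction is then wrong exactly when one of two independent votes is wrong and the other is right. This has probability $2\delta(1-\delta)$.

By (1), we need a vote with $2\delta(1-\delta)\le\psi(U)$. The exponential surrogate gives only $\min\{\delta,1-\delta\}\le\frac12e^{-U/2}$, which is too weak. We use instead

$$q_U(x)=\begin{cases}\big(1-\frac{\sqrt U}{1+U}\,x\big)_+^2&0\le U\le1.8,\\[2pt] \big(1-\frac{\sqrt U}{5}\,x\big)_+^5&U>1.8.\end{cases}$$

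The *$(w,U)$-vote* computes $x=\langle w,Z_t\rangle$ and outputs $\operatorname{sign}(x)$, reversed with probability $\frac12q_U(|x|)$. We set $\operatorname{sign}(0)=1$, so that the vote is a fair coin when $x=0$.

## 3 Algorithm

The algorithm takes a parameter $\varepsilon\in(0,1]$ and competes with $\mathrm{OPT}_\kappa$ for $\kappa=e^\varepsilon\kappa_\star$. Set

$$\ell=C_0\Big(\ln\frac{(1+\lambda)KD}{\varepsilon}+\min\{K,\ln T\}\Big),\qquad\tau=\frac{\varepsilon}{40\sqrt\ell}.$$

The absolute constant $C_0$ is large enough that $1+\log_2K\le\ell$, and that each of the finitely many polynomials in $K,D,\lambda,\ell,1/\varepsilon$ arising below is at most $e^{\ell/4}$.

Let $N$ be the least power of two with $N\ge\max\{1,2L\sqrt K/\tau\}$, so that $N\le4D/\tau$. We use a payment grid and a threshold grid,

$$\mathcal C=\{0,\tfrac1N,\dots,\tfrac{N-1}N\},\qquad\mathcal Z=\{\tau^2(1+\tau/\sqrt\ell)^i:i=0,1,\dots\}\cap[0,K].$$

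A *panel* on side $A$ is a pair $(c,u)$, where $c\in\mathcal C^A$ and $u\in\mathbb R^A$ is a unit vector. Its *signal* is $\mu=\langle u,\theta_A(c)\rangle$. When panels with weights $u,v$ on opposite sides are paid for a block of $n$ rounds, their *agreement* is

$$\hat\Gamma=\frac1n\sum_{t}\langle u,Z_{t,A}\rangle\langle v,Z_{t,B}\rangle .$$

The algorithm guesses the numbers $k_A,k_B$ of useful experts on the two sides. For $f\in\{\frac1N,\frac2N,\frac4N,\dots,1\}$ put

$$s_A(f)=\max\{1,fk_A\},\qquad\rho_A(f)=\frac\tau2\sqrt{s_A(f)/k_A}.$$

A panel on $A$ is *$f$-good* if $|\mu|\ge\rho_A(f)$. All definitions and subroutines also apply with $A$ and $B$ exchanged.

**Probe$(P,\rho,r,\gamma)$.** Here $P$ is a panel on $A$. Give each $j\in B$ an independent, uniformly random list of $r$ distinct payments from $\mathcal C$. Play $r$ blocks of $\lceil36\ell/(\rho\gamma)^2\rceil$ rounds. In block $i$, pay side $A$ according to $P$ and pay each $j\in B$ the $i$-th entry of its list. Let $g_j(c)$ be the agreement between $P$ and the single expert $j$ in the block where $j$ is paid $c$.

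**Seed.** Evaluate $s_A,s_B,\rho_A,\rho_B$ at $f=1/N$, and let $\pi_A=k_A/(2Ns_A)$. Draw $\lceil\ell/(\pi_A\pi_B)\rceil$ independent uniform vectors from $\mathcal C^K$. Play each for $\lceil36(s_A+s_B+1)\ell/(\rho_A\rho_B)^2\rceil$ rounds. Consider all $u\in\mathbb R^A$ with exactly $s_A$ nonzero entries, each $\pm s_A^{-1/2}$, and the analogous $v\in\mathbb R^B$. Return the pair of panels with the largest agreement over all draws and all such $u,v$.

**Grow$(P,\rho,f)$.** Here $P$ is on $A$, and $s=s_B(f)$. Run Probe with $r=\min\{N,\lceil8\ell sN/k_B\rceil\}$ and $\gamma=\tau/(4\sqrt{k_B})$. For each $j\in B$ let $c_j$ maximize $|g_j|$ over its list. Set $v_j=\operatorname{sign}(g_j(c_j))/\sqrt s$ for the $s$ experts with the largest $|g_j(c_j)|$, and $v_j=0$ for the others. Return $(c,v)$.

**Scan$(P)$.** Here $P$ is on $A$. Run Probe$(P,\tau/2,N,\tau/\sqrt K)$ and write $g(c)=(g_j(c_j))_{j\in B}$. Draw $\zeta$ uniformly from $\mathcal Z$. Find $c\in\mathcal C^B$ minimizing $|c|$ subject to $\|g(c)\|\ge\zeta$, and return $(c,g(c)/\|g(c)\|)$.

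> **Algorithm 1**
>
> Start with the single candidate $(c,w,U)=(0,(1,0,\dots,0),0)$. Run $Q=\lceil32\ell^4|\mathcal Z|^2\rceil$ trials of lines 1–5, predicting arbitrarily.
>
> 1. Draw a uniformly random split $(A,B)$. Draw $k_A,k_B$ independently and uniformly from the powers of two in $[1,K]$.
> 2. Run Seed. Let $P$ be one of its two panels, chosen by a fair coin, and let $f=1/N$.
> 3. Repeat $1+\log_2N$ times: with $X$ the side of $P$ and $f'=\min\{2f,1\}$, set $P\leftarrow\text{Grow}(P,\rho_X(f),f')$ and $f\leftarrow f'$.
> 4. Apply Scan to each of the last two values of $P$. This gives panels $(c_A,u)$ and $(c_B,v)$.
> 5. Measure their agreement $\hat\Gamma$ over $\lceil4\ell/\tau^4\rceil$ rounds. Add the candidate
> $$c=(c_A,c_B),\qquad w=\tfrac1{\sqrt2}\big(u,\operatorname{sign}(\hat\Gamma)v\big),\qquad U=\frac{(2|\hat\Gamma|-4\tau^2)_+}{1+\tau^2}.$$
>
> After the trials, choose the candidate minimizing $\psi(U)+\lambda|c|$ and pay $c$ from then on. In the next round compute the $(w,U)$-vote and **request the label**. In all later rounds predict with the $(w,U)$-vote, reversed if that first vote was wrong.

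A trial is abandoned if $k_A>|A|$, if $k_B>|B|$, or if Scan has no feasible $c$. We have not tried to optimize constants or logarithmic factors.

## 4 Analysis

The analysis has six steps. All proofs are in the Appendix.

**Step 1: Bound the price of using one label.**

**Lemma 4.1.** *Let $\|w\|=1$ and $\langle w,\theta(c)\rangle^2\ge U\ge0$. Under payments $c$, the error probability $\delta$ of the $(w,U)$-vote does not depend on the label, and $2\delta(1-\delta)\le\psi(U)$. If $\langle w,\theta(c)\rangle\ge0$, then also $\delta\le\frac12$.*

We call a candidate *valid* if $\langle w,\theta(c)\rangle^2\ge U$. By the lemma, committing to a valid candidate costs at most $\psi(U)+\lambda|c|$ per round in expectation.

**Step 2: Control the agreements.**

**Lemma 4.2.** *Let $\eta\in(0,1]$, $x>0$ and $n\ge4x/\eta^2$. For fixed panels on opposite sides with signals $\mu,\nu$, their agreement over $n$ rounds satisfies, with probability at least $1-6e^{-x}$,*

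$$|\hat\Gamma-\mu\nu|\le\eta(1+|\mu|+|\nu|). \tag{2}$$

*In particular, suppose $\rho,\gamma\le1$ and $P$ has signal $\mu$ with $|\mu|\ge\rho$. Then each estimate of Probe$(P,\rho,r,\gamma)$ satisfies, with probability at least $1-6e^{-\ell}$,*

$$|g_j(c)-\mu\theta_j(c)|\le\gamma|\mu|. \tag{3}$$

The factor $\mu$ in (3) is unknown, and the algorithm never estimates it.

**Step 3: Find a balanced split.** Let $c^{\rm opt}$ attain $\mathrm{OPT}_\kappa$, and round it down to $c^*\in\mathcal C^K$. Let $\theta^*$ be $\theta(c^*)$, scaled down to norm $\sqrt\ell$ if it is longer than that, and put $S=\|\theta^*\|^2$.

Rounding moves $\theta$ by at most $\tau$. Hence either $S=\ell$, or $\|\theta(c^{\rm opt})\|^2\le S+3\tau\sqrt\ell$. In both cases

$$e^{-S/2}\le e^{\varepsilon/4}\Phi(c^{\rm opt})+e^{-\ell/2}. \tag{4}$$

When $S<1+\varepsilon/2$, the initial candidate, which tosses a coin, will be good enough. Otherwise both sides of a balanced split are informative.

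**Lemma 4.3.** *Suppose $S\ge1+\varepsilon/2$. With probability at least $1/(4\ell^3)$, line 1 has the following outcome.*

1. *The split is balanced for $\theta^*$, and both $\alpha=\|\theta_A^*\|$ and $\beta=\|\theta_B^*\|$ lie in $[4\tau,\sqrt\ell]$.*
2. *Each side $X$ contains $k_X$ experts, called witnesses, with $|\theta_j(c_j^*)|\ge\tau/\sqrt{k_X}$.*

**Step 4: Amplify a weak signal.** Random payments put about a fraction $1/N$ of the witnesses at their payments $c_j^*$, and Seed detects this weak signal. Doubling the fraction doubles the length of the lists in Grow. However, a stronger reference panel needs proportionally shorter blocks. As a result, every call of Grow takes $\tilde{\mathcal O}(NK)$ rounds.

**Lemma 4.4.** *Seed takes $\mathcal O(\ell^2\tau^{-4}N(N+K))$ rounds, and each call of Grow in line 3 takes $\mathcal O(\ell^2\tau^{-4}NK)$ rounds. Given the outcome in Lemma 4.3, the last two values of $P$ are both $1$-good with probability at least $\frac14$.*

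**Step 5: Certify a cheap candidate.** Most trials make wrong guesses. Line 5 makes them harmless, because it certifies each candidate without labels.

**Lemma 4.5.** *(a) Whatever happens in lines 1–4, the candidate added in line 5 is valid with probability at least $1-6e^{-\ell}$.*

*(b) Given the outcomes in Lemmas 4.3 and 4.4, with probability at least $1/(2|\mathcal Z|^2)$ the trial adds a candidate with $|c|\le|c^*|$ and $U\ge2\alpha\beta-\varepsilon/2$.*

**Step 6: Add up the costs.** With high probability some trial succeeds. By (1), the chosen candidate then matches the benchmark, so the regret is essentially the cost of the trials. Write $\Lambda=\ell^{14}\varepsilon^{-8}$.

**Theorem 4.6.** *Let $\lambda>0$, $\varepsilon\in(0,1]$ and $\kappa=e^\varepsilon\kappa_\star$. Algorithm 1 requests at most one label and satisfies*

$$\max_{t\le T}R_t^\kappa\le\mathcal O\big((1+\lambda K)\,\Lambda\,D(D+K)\big).$$

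Taking $\varepsilon=1/6$ gives $\kappa<1$, and hence the same bound for $R_t$. The bound does not depend on $T$ once $T\ge e^K$.

Moreover, $\mathrm{OPT}_{e^\varepsilon\kappa_\star}\le\mathrm{OPT}_{\kappa_\star}+2\varepsilon$. Taking $\varepsilon=T^{-1/9}$ therefore proves the first half of Theorem 1.2.

## 5 Alternative Approaches

Seed is the only part of a trial that needs more than $\tilde{\mathcal O}(DK)$ rounds, and the only part that needs superpolynomial time. Changing it gives the first two variants below. The third shows that the label serves only to fix a sign.

**Proposition 5.1.** *In the setting of Theorem 4.6, the following hold.*

1. *With $\mathcal O(\Lambda D)$ labels, $D(D+K)$ can be replaced by $DK$.*
2. *With one label and polynomially many arithmetic operations per round, the bound holds with $(D+K)^2$ in place of $D(D+K)$.*
3. *If all $p_j(c)\ge\frac12$, the bound holds with no labels.*

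## 6 Lower Bounds

Our hard instances have $K$ weak experts, each informative in just one of $M\asymp D$ hidden payment ranges. Before anything is learned, the learner hits a given expert's range with probability $1/M$. A label then carries information of order $1/M$. An unlabeled round is informative only through *pairs* of hits, and carries information of order $1/M^2$.

**Theorem 6.1.** *Let $K\ge2$ and $0<\lambda\le1/K$. For an absolute constant $C$:*

1. *$V_T(0)\ge T/8$.*
2. *$V_T(m)\ge\min\{T,D^2\}/C$ whenever $1\le m\le D/C$.*
3. *$V_T(m)\ge\min\{T,DK\}/C$ for every $m$.*

The proof shows more. On a random instance with $\mathrm{OPT}<0.47$, the learner errs with probability at least $0.49$ in each of the first $\Omega(D^2)$ rounds in case 2, and in each of the first $\Omega(DK)$ rounds in case 3.

The constant $\kappa_\star$ comes from a different instance, in which one perfect expert is hidden among coin tossers. There $\Phi=e^{-1/2}$, while unlabeled rounds reveal nothing.

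**Theorem 6.2.** *For every $\kappa>0$, every $\lambda>0$ and every learner using at most $m$ labels, there are constant productivity functions and a label sequence such that*

$$R_T^\kappa\ge\frac T2\Big(1-\frac\kappa{\kappa_\star}-\sqrt{\frac{2^m}K}\Big).$$

## 7 Future Work

Our bounds match only up to large logarithmic factors, and only for $\lambda\le1/K$. The optimal dependence on larger $\lambda$ under a label budget remains open. For constant $L$, our efficient one-label algorithm has regret $\tilde{\mathcal O}(K^2)$, while the minimax rate is $K^{3/2}$. Since Seed solves a problem resembling sparse PCA, this gap may be inherent. Finally, the $D^2$ lower bound uses productivity functions that are not monotone, and we do not know the rates under monotonicity.

## Appendix A: Proof Details

Throughout, $G$ is a standard normal variable. We use the following special case of Theorem 2.1 of Pinelis (2006).

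**Lemma A.1.** *Let $Y_1,\dots,Y_K$ be independent and centered, with $Y_j$ taking values in an interval of length $2|w_j|$, where $\|w\|=1$. Then $\mathbb E(\sum_jY_j-x)_+^5\le\mathbb E(G-x)_+^5$ for every real $x$.*

### Proof of Lemma 4.1

Replacing $w$ by $-w$ replaces $\delta$ by $1-\delta$. We may therefore assume $\mu=\langle w,\theta(c)\rangle\ge\sqrt U$.

Let $X=\langle w,\xi_t\rangle$. Given $X$, the vote errs with probability $\frac12q_U(X)$ if $X\ge0$, and $1-\frac12q_U(-X)$ otherwise, whatever the label. Since $q_U$ is convex and $q_U(0)=1$, both are at most $\frac12q_U(X)$. Since $q_U$ is nonincreasing,

$$2\delta\le\mathbb E\,q_U(\sqrt U+X-\mu)\le h(U):=\begin{cases}1/(1+U)&U\le1.8,\\ H(U)&U>1.8,\end{cases}$$

where $H(U)=\mathbb E\big(1-\frac U5+\frac{\sqrt U}5G\big)_+^5$. The first case uses $\operatorname{Var}X\le1$ and the second uses Lemma A.1.

Shifting the Gaussian gives

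$$H(U)=e^{-U/2}\,\mathbb E\,r(\sqrt UG),\qquad r(x)=e^{-x}(1+x/5)_+^5.$$

The function $r$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, and $r(0)=1$. So $e^{U/2}H(U)$ is nonincreasing and at most $1$. In particular $h\le1$ and $\delta\le\frac12$.

Since $x(1-x/2)$ increases on $[0,1]$, it remains to show that

$$F(U):=e^{\frac12\sqrt{1+U^2}}\,h(U)\big(1-\tfrac12h(U)\big)\le\kappa_\star .$$

*Case $U\le1.8$.* Here

$$(\ln F)'=\frac U{2\sqrt{1+U^2}}-\frac{2U}{(1+U)(1+2U)}.$$

For $U>0$ this has the sign of $(1+U)(1+2U)-4\sqrt{1+U^2}$, which is increasing in $U$. So $F$ is largest at an endpoint. We have $F(0)=\kappa_\star$ and $F(1.8)<0.822$.

*Case $U>1.8$.* Suppose $H(U_i)\le h_i\le1$. On $[U_i,U_{i+1}]$ we have $H(U)\le h_ie^{-(U-U_i)/2}$. As $\sqrt{1+U^2}$ is $1$-Lipschitz,

$$F(U)\le F_i:=e^{\frac12\sqrt{1+U_i^2}}\,h_i\big(1-\tfrac12h_ie^{-(U_{i+1}-U_i)/2}\big).$$

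With $a=1-U/5$ and $b=\sqrt U/5$,

$$H(U)=a^5+10a^3b^2+15ab^4+b^5\,\mathbb E(G-a/b)_+^5 .$$

For $U\le3$ we have $a/b\ge1$, and the last expectation is at most

$$\mathbb E(G-1)_+^5=18/\sqrt{2\pi e}-26\,\mathbb P(G>1)<\tfrac14.$$

For $U=5$ it equals $8/\sqrt{2\pi}$. This gives the following values, all rounded up. The last interval is $[5,\infty)$.

| $U_i$ | 1.8 | 2 | 2.25 | 2.5 | 3 | 5 |
|---|---|---|---|---|---|---|
| $h_i$ | 0.347 | 0.309 | 0.268 | 0.233 | 0.175 | 0.058 |
| $F_i$ | 0.820 | 0.817 | 0.810 | 0.815 | 0.824 | 0.743 |

Every $F_i$ is below $\kappa_\star$. ∎

### Proof of Lemma 4.2

The labels cancel, so $\hat\Gamma$ is an average of independent copies of $(\mu+Y)(\nu+Y')$. Here $Y,Y'$ are independent and centered, and they are $1$-subgaussian by Hoeffding's lemma. The averages of $Y$ and of $Y'$ each exceed $\eta$ in absolute value with probability at most $2e^{-n\eta^2/2}$.

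For $|z|\le\frac12$, with $G$ independent of $Y$,

$$\mathbb Ee^{zYY'}\le\mathbb Ee^{z^2Y^2/2}=\mathbb Ee^{zYG}\le\mathbb Ee^{z^2G^2/2}=(1-z^2)^{-1/2}\le e^{z^2}.$$

Taking $z=\pm\eta/2$, the average of $YY'$ exceeds $\eta$ in absolute value with probability at most $2e^{-n\eta^2/4}$. This proves (2).

For (3), take $x=\ell$ and $\eta=\rho\gamma/3$, and note that $1+|\mu|+|\theta_j(c)|\le3|\mu|/\rho$. ∎

### Proof of Lemma 4.3

Give expert $j$ the mass $(\theta_j^*)^2\le1$. Starting from singletons, merge two groups whenever their total mass is at most $1$. At the end at most one group has mass at most $\frac12$, so there are $r\le2S+1$ groups.

Start from a uniform split and, one group at a time, move every member of the group to its opposite side. This produces $r+1$ splits, each uniformly distributed. Along this sequence $\|\theta_A^*\|^2-\|\theta_B^*\|^2$ changes by at most $2$ per step and ends at the negative of its initial value. So one of the splits is balanced. By the union bound, a uniform split is balanced with probability at least $1/(2S+2)\ge1/(4\ell)$.

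For a balanced split,

$$\ell\ge\alpha^2\ge(S-1)/2\ge\varepsilon/4\ge16\ell\tau^2 .$$

Let $x_1\ge x_2\ge\cdots$ be the masses in $A$. Then $\alpha^2\le\sum_kkx_k$, where $k$ runs over the powers of two up to $|A|$. There are at most $\ell$ terms, so $kx_k\ge\tau^2$ for some $k$. Since $|\theta_j(c_j^*)|\ge|\theta^*_j|$, this $k$ is a suitable value of $k_A$.

The same argument applies to $B$. Suitable values of both $k_A$ and $k_B$ are drawn with probability at least $\ell^{-2}$. ∎

### Proof of Lemma 4.4

*Number of rounds.* In Seed we have $\pi_A\rho_A^2=\pi_B\rho_B^2=\tau^2/(8N)$ and $s_A+s_B+1\le3+2K/N$. This gives the first bound.

Consider a call of Grow from $A$ to $B$ in line 3. Since $s_B(f')N/k_B\ge1$, it has $\mathcal O(\ell s_B(f')N/k_B)$ blocks. Each block has length $\mathcal O(\ell\tau^{-4}k_Ak_B/s_A(f))$. The second bound follows from

$$s_B(f')\,\frac{k_A}{s_A(f)}\le(1+2fk_B)\min\{k_A,1/f\}\le3K.$$

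*Seed.* In one draw, the number of witnesses $j\in A$ who are paid $c^*_j$ is $\mathrm{Bin}(k_A,1/N)$. We claim that it is at least $s_A$ with probability at least $\pi_A$. If $k_A\ge N$, then $s_A$ is its mean and is an integer, hence a median (Kaas and Buhrman, 1980). If $k_A<N$, then $s_A=1$ and $1-(1-1/N)^{k_A}\ge k_A/(2N)$.

The two sides are independent. So, except with probability $e^{-\ell}$, some draw contains a pair of panels with signals $\mu\ge2\rho_A$ and $\nu\ge2\rho_B$.

Each draw involves at most $(2K)^{s_A+s_B}\le e^{(s_A+s_B)\ell}$ pairs. Except with probability $6e^{-\ell}$ per draw, all of them satisfy (2) with $\eta=\rho_A\rho_B/3$.

For the pair found above, $2\rho_A,2\rho_B\le1$ gives $1+\mu+\nu\le3\mu\nu/(4\rho_A\rho_B)$. Its agreement is therefore at least $\frac34\mu\nu\ge3\rho_A\rho_B$. A pair in which neither panel is $1/N$-good has agreement at most $\rho_A\rho_B+3\eta=2\rho_A\rho_B$. Hence Seed returns at least one $1/N$-good panel, and the coin selects such a panel with probability at least $\frac12$.

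*Grow.* Consider Grow$(P,\rho,f)$, where $P$ is on $A$ and has signal $|\mu|\ge\rho$. If $r=N$, all $k_B\ge s$ witnesses in $B$ have $c_j^*$ on their list. Otherwise their number is binomial with mean at least $8\ell s$. By the Chernoff bound it is at least $s$, except with probability $e^{-\ell}$.

Assume this, and assume (3) for all estimates. Witnesses have $|\theta_j(c_j^*)|\ge4\gamma$, so all $s$ selected experts have $|g_j(c_j)|\ge3\gamma|\mu|$. By (3) again, each of them satisfies

$$\operatorname{sign}(g_j(c_j))\,\mu\,\theta_j(c_j)\ge2\gamma|\mu|.$$

Summing, the returned panel has signal at least $2\gamma\sqrt s=\rho_B(f)$ in absolute value. It is thus $f$-good.

By induction, every panel in line 3 is good for its value of $f$. The last two have $f=1$ and lie on opposite sides. Apart from the coin, we have used polynomially many events, each with conditional failure probability at most $6e^{-\ell}$. By the choice of $C_0$, their total failure probability is at most $\frac14$. ∎

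### Proof of Lemma 4.5

Let $\mu,\nu$ be the signals of the panels $(c_A,u)$ and $(c_B,v)$ in line 5. With probability at least $1-6e^{-\ell}$, (2) holds there with $\eta=\tau^2$.

*(a)* Inequality (2) is unchanged when $v$ is replaced by $-v$, so assume $\hat\Gamma\ge0$. Let $W=\langle w,\theta(c)\rangle^2=(\mu+\nu)^2/2$ and $\Delta=(\mu-\nu)^2/2$. Then $2\mu\nu=W-\Delta$, and

$$2(1+|\mu|+|\nu|)\le4+\mu^2+\nu^2=4+W+\Delta.$$

Hence $2\hat\Gamma\le(1+\tau^2)W+4\tau^2$, which gives $U\le W$.

*(b)* Consider Scan applied to the $1$-good panel on $A$. Its signal $\mu_0$ satisfies $\tau/2\le|\mu_0|\le\sqrt K$. The interval

$$I=\big[\,|\mu_0|(\beta-2\tau),\ |\mu_0|(\beta-\tau)\,\big]$$

lies in $[\tau^2,K]$, and the ratio of its endpoints is at least $1+\tau/\sqrt\ell$. So $\zeta\in I$ with probability at least $1/|\mathcal Z|$.

Assume $\zeta\in I$, and assume (3) for all estimates. Then $\|g(c)-\mu_0\theta_B(c)\|\le\tau|\mu_0|$ for every $c\in\mathcal C^B$. In particular $c_B^*$ is feasible, so $|c_B|\le|c_B^*|$. Moreover,

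$$\mu_0\nu\ge\|g(c_B)\|-\tau|\mu_0|\ge|\mu_0|(\beta-3\tau).$$

Thus $|\nu|\ge\beta-3\tau$. In the same way, the other call of Scan gives $|c_A|\le|c_A^*|$ and $|\mu|\ge\alpha-3\tau$. By (2),

$$|\hat\Gamma|\ge(|\mu|-\tau^2)(|\nu|-\tau^2)-2\tau^2\ge(\alpha-4\tau)(\beta-4\tau)-2\tau^2\ge\alpha\beta-8\tau\sqrt\ell+2\tau^2 .$$

Since $2\alpha\beta\le\ell$, we get

$$U\ge2\alpha\beta-16\tau\sqrt\ell-\tau^2\ell\ge2\alpha\beta-\varepsilon/2.$$

Given the two thresholds, all the concentration events used here hold together with probability at least $\frac12$. ∎

### Proof of Theorem 4.6

We have $1+\log_2N=\mathcal O(\ell)$ and $|\mathcal Z|=\mathcal O(\ell^{3/2}/\tau)$, so $Q=\mathcal O(\ell^7\tau^{-2})$. Lines 4 and 5 take $\mathcal O(\ell\tau^{-4}NK)$ rounds. By Lemma 4.4, the trials and the labeled round together take at most

$$n=\mathcal O\big(Q\,\ell^3\tau^{-4}N(N+K)\big)=\mathcal O\big(\Lambda D(D+K)\big)$$

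rounds. Each of the first $n$ rounds adds at most $1+\lambda K$ to the regret. It suffices to show that each later round adds at most $1/T$.

Let $\mathcal E$ be the event that all candidates are valid and that some candidate satisfies

$$\psi(U)+\lambda|c|\le\kappa_\star e^{\varepsilon/4-S/2}+\lambda|c^*|. \tag{5}$$

If $S<1+\varepsilon/2$, the initial candidate satisfies (5), because $\psi(0)=\kappa_\star e^{-1/2}$.

Otherwise, the candidate in Lemma 4.5(b) satisfies (5). This follows from (1) applied to $\theta^*$, because $\ln\psi$ is nonincreasing and $\frac12$-Lipschitz. Whatever the past, each trial produces such a candidate with probability at least $1/(32\ell^3|\mathcal Z|^2)$. Together with Lemma 4.5(a), this gives

$$\mathbb P(\mathcal E^c)\le(6Q+1)e^{-\ell}\le e^{-\ell/2}.$$

By Lemma 4.1, (4) and (5), the expected cost of a round $t>n$ is at most

$$\kappa_\star e^{\varepsilon/2}\Phi(c^{\rm opt})+\lambda|c^{\rm opt}|+(3+\lambda K)e^{-\ell/2}\le\mathrm{OPT}_\kappa-\frac\varepsilon3e^{-K/2}+(3+\lambda K)e^{-\ell/2}.$$

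Here we used $\Phi\ge e^{-K/2}$ and $\kappa_\star(e^\varepsilon-e^{\varepsilon/2})\ge\varepsilon/3$. By the choice of $\ell$, the last term is at most $\frac\varepsilon3e^{-\min\{K,\ln T\}}\le\frac\varepsilon3e^{-K/2}+\frac1T$. ∎

### Proof of Proposition 5.1

*Part 1.* If $N\le K$, then $N(N+K)\le2NK$ and Algorithm 1 already has the stated bound.

If $N>K$, treat the true label as a panel $P_0$ consisting of one unpaid perfect expert, with signal $1$. Replace line 2 by $P\leftarrow\text{Grow}(P_0,1,1/N)$, with output on side $B$, and $f\leftarrow1/N$. The analysis of Grow shows that $P$ is $1/N$-good with the required probability. Here $s=1$, so the call has $\mathcal O(\ell N/k_B)$ blocks of length $\mathcal O(\ell k_B/\tau^2)$. All trials together use $\mathcal O(Q\ell^2N/\tau^2)=\mathcal O(\Lambda D)$ labels and $\mathcal O(\Lambda DK)$ rounds.

*Part 2.* Let $N$ be the least power of two that is at least $\max\{K,2L\sqrt K/\tau\}$. The analysis is unchanged, except that now $N\le4(D+K)/\tau$. We have $s_A(1/N)=s_B(1/N)=1$, so Seed searches only over pairs of experts. Scan is a knapsack problem with integer costs $Nc_j\le N$. Dynamic programming over the total cost solves it in $\mathcal O(K^2N^2)$ operations.

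*Part 3.* Replace each $w_j$ by $|w_j|$ and never reverse the vote. Since $\theta\ge0$, a valid candidate now has $\langle w,\theta(c)\rangle\ge\sqrt U$. Lemma 4.1 gives $\delta\le\frac12$, and so $\delta\le2\delta(1-\delta)\le\psi(U)$. ∎

### Proof of Theorem 6.1

*Part 1.* The instance with all $\theta_j\equiv1$ and $y_t\equiv1$ produces the same votes as the instance with all $\theta_j\equiv-1$ and $y_t\equiv-1$. On one of them the learner makes at least $T/2$ mistakes in expectation. On both, $\mathrm{OPT}\le e^{-1}<3/8$.

*The random instance.* Let $a^2=1.6/K\le0.8$ and $M=\max\{1,\lfloor L\sqrt K/70\rfloor\}$, so that $D\le141M$. If $M=1$, let $b_1\equiv a$. Otherwise cut $[0,1/50]$ into $M$ equal intervals. Let $b_i$ be the symmetric tent of height $a$ on the $i$-th interval, and zero elsewhere. Its slope is $100aM\le2L$.

Draw each $\theta_j$ independently and uniformly from $\{\pm b_1,\dots,\pm b_M\}$. For every fixed $c$, the variable $\theta_j(c)$ is symmetric, with

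$$|\theta_j(c)|\le a,\qquad\mathbb E\,\theta_j(c)^2\le a^2/M. \tag{6}$$

Every such instance has $\mathrm{OPT}\le e^{-0.8}+\lambda K/50<0.47$.

Draw the labels as independent fair signs. If the learner errs with probability at least $0.49$ in each of the first $t_0$ rounds, then $R_{t_0}\ge0.02\,t_0$ for some instance and some fixed label sequence. We establish this error bound in the two cases.

*Part 2.* Fix $t$. The *transcript* consists of the learner's random seed, the votes up to round $t$, the labels requested before round $t$, and $y_t$. Let $\mathbb P_\theta$ be its law given $\theta$, and let $\mathbb P_0$ be its law when all experts toss coins. Then $\mathbb P_0(\hat y_t\ne y_t)=\frac12$.

By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$ is the $\mathbb P_0$-expectation of a sum of $t$ terms for the votes and at most $m+1$ terms for the labels. Since $\mathbb P_0$ does not depend on $\theta$, we may average each term over $\theta$ with the transcript fixed. Below, $\theta_j$ stands for its value at the current payment.

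Given the past, the votes have the following density with respect to the uniform distribution on $\{-1,1\}^K$:

$$\omega(z)=\tfrac12\prod_j(1+\theta_jz_j)+\tfrac12\prod_j(1-\theta_jz_j)=\sum_{|I|\text{ even}}\ \prod_{j\in I}\theta_jz_j .$$

By the AM–GM inequality, $\omega\ge\prod_j(1-\theta_j^2)^{1/2}\ge(1-1.6/K)^{K/2}\ge\frac15$. For uniform $z$, a vote term is therefore

$$\mathbb E_z\ln\frac1\omega\le\mathbb E_z\frac1\omega-1=\mathbb E_z\frac{(\omega-1)^2}\omega\le5\sum_{|I|\ge2\text{ even}}\ \prod_{j\in I}\theta_j^2 .$$

By (6) and independence, its average over $\theta$ is at most $5(\cosh(1.6/M)-1)\le8/M^2$.

Given the past and the current votes $z$, the label equals $\pm1$ with probability $e^{\pm X}/(2\cosh X)$, where $X=\sum_jz_j\operatorname{artanh}\theta_j$. A label term is therefore $\ln\cosh X\le X^2/2$. The summands of $X$ are independent and symmetric, and $\operatorname{artanh}^2\theta_j\le\theta_j^2/(1-\theta_j^2)\le5\theta_j^2$. So the average over $\theta$ is at most $4/M$. This holds for every $z$, so it does not matter how the learner selects its requests.

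Altogether,

$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac{8t}{M^2}+\frac{4(m+1)}M .$$

For large $C$, the condition $1\le m\le D/C$ implies $m+1\le10^{-5}M$. By the inequalities of Pinsker and Jensen, the error probability is then at least $0.49$ for all $t\le10^{-5}M^2$.

*Part 3.* Fix $t$. Let $\mathcal H$ consist of the learner's seed and all votes and labels before round $t$. The prior and the likelihood both factorize over experts. Given $\mathcal H$, the signs $\xi_{t,j}$ are thus independent, with means $\bar\theta_j=\mathbb E[\theta_j(c_{t,j})\mid\mathcal H]$.

The two conditional laws of $Z_t$, given $\mathcal H$ and $y_t=\pm1$, have Hellinger affinity $\prod_j(1-\bar\theta_j^2)^{1/2}$. Their total variation distance is therefore at most $\big(1-\prod_j(1-\bar\theta_j^2)\big)^{1/2}\le\|\bar\theta\|$. Hence

$$\mathbb P(\hat y_t\ne y_t)\ge\tfrac12-\tfrac12\mathbb E\|\bar\theta\|.$$

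Fix $j$, and view $Y=\operatorname{sign}(\bar\theta_j)\,\theta_j(c_{t,j})\in[-a,a]$ as a fixed function of $(\theta,\mathcal H)$. Then $\mathbb EY=\mathbb E|\bar\theta_j|$.

Consider the alternative law of $(\theta,\mathcal H)$ in which expert $j$ tosses coins regardless of $\theta_j$. Under it, $\mathcal H$ is independent of $\theta_j$, so $Y$ has mean zero. By (6), the divergence $\mathrm{KL}(\text{alternative}\,\|\,\text{true})$ is at most

$$(t-1)\sup_c\mathbb E\big[-\tfrac12\ln(1-\theta_j(c)^2)\big]\le\frac{4(t-1)}{KM}.$$

Pinsker's inequality gives $\mathbb E|\bar\theta_j|\le2a\sqrt{2(t-1)/(KM)}$. Since $\bar\theta_j^2\le a|\bar\theta_j|$,

$$\mathbb E\|\bar\theta\|^2\le3.2\sqrt{2(t-1)/(KM)}.$$

The error probability is therefore at least $0.49$ for all $t\le1+10^{-9}KM$. ∎

### Proof of Theorem 6.2

Draw $J$ uniformly from $\{1,\dots,K\}$. Let $\theta_J\equiv1$ and $\theta_j\equiv0$ for $j\ne J$, and draw the labels as independent fair signs. Then $\mathrm{OPT}_\kappa=\kappa e^{-1/2}=\kappa/(2\kappa_\star)$. The vectors $Z_t$ are independent, uniform on $\{-1,1\}^K$ and independent of $J$, and $y_t=Z_{t,J}$.

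Condition on the learner's seed and on $Z_1,\dots,Z_{t-1}$. The answers to at most $m$ requests divide the possible values of $J$ into at most $2^m$ classes $I$. On class $I$ the prediction is a function $F_I(Z_t)\in\{-1,1\}$. Applying the Cauchy–Schwarz inequality twice,

$$\mathbb E[\hat y_ty_t]=\frac1K\sum_I\mathbb E\Big[F_I(Z_t)\sum_{j\in I}Z_{t,j}\Big]\le\frac1K\sum_I\sqrt{|I|}\le\sqrt{\frac{2^m}K}.$$

Every round thus has error probability at least $\frac12\big(1-\sqrt{2^m/K}\big)$. Summing over rounds, and then fixing the worst $J$ and label sequence, completes the proof. ∎
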